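# When the Giving Game Stabilizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Put finitely many weighted balls in play among N players. In every round each ball is passed on, to the available player who has given its holder the most. With one ball, perfect memory and everybody available, this is Weijland's Giving Game, and the ball ends up between two players. What is left of this outcome when there are many balls, old gifts are forgotten, and players are sometimes unavailable?

We allow any pattern of availability in which a ball can always be passed back. All players count a gift that is $s$ rounds old with the same non-increasing weight $\kappa(s)$. We prove that incomes become periodic in every play of every such game if and only if

$$\sum_{L\ge1}\big(\kappa(L)-\kappa(L+1)\big)\sin L\theta\ \ge\ 0\qquad\text{for all }0\le\theta\le\pi .$$

The period is then at most two. The condition admits perfect, exponential and power-law memory, but no fixed expiry period longer than one round. If it fails, or if balls move only once every $D\ge2$ rounds, suitable availability makes the top earner follow almost any prescribed sequence.

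When the condition holds, balls move in every round, everybody is always available and $\sum\kappa(s)=\infty$, we also determine all possible limit networks. Within each community, all links carry exactly the same weight in every round.

**INTRODUCTION**

In the Giving Game of Weijland [1], a single token travels among N agents. Its holder hands it to the agent from whom she has had it most often. The Stabilization Theorem of [1] says that two agents eventually keep the token to themselves.

That paper closes by asking under which conditions this *Community Effect* survives in richer games. It names four features: several tokens of different weights, decay, agents who are temporarily unable to receive (saturation), and agents who keep stock. We put a version of all four in one game with simultaneous moves. In our version it is the credit for a gift that decays, and stock is kept for a fixed number of rounds.

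The proof in [1] rests on the fact that two agents who exchange the token back and forth are locked together for good. In the richer game this is false. A second token can separate them, saturation can create links between strangers, and forgetting can revive dead links. Moreover, preferences may grow without bound, so there need not be finitely many states.

There is nevertheless an exact answer, the Dichotomy Theorem I.5:

- Weights and saturation never prevent stabilization, provided a token can always be returned.
- Once such saturation is allowed, forgetting is harmless precisely when one sine series is non-negative.
- With such saturation, a stock period of two or more rounds destroys periodicity under every kind of memory.

The proof compares what the agents do with what they would do if they returned every gift. Their gain splits in two parts. One measures changes in the traffic between pairs, and it cannot be a lasting source of gain. The other measures the direction of that traffic, and the sine series decides whether it can.

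Sections II and III prove the positive half of the dichotomy, and Section IV proves the negative half. Section V describes the communities that form without saturation (Equipartition Theorem V.1). Section VI tests specific kinds of memory. Related work is discussed in Section VII.

**I DEFINITION**

DEFINITION I.1 A *forgetting curve* is a sequence $1=\kappa(1)\ge\kappa(2)\ge\dots\ge0$. We put

$$d(L)=\kappa(L)-\kappa(L+1),\qquad d(\infty)=\lim_s\kappa(s),\qquad m=\sum_{s\ge1}\kappa(s),\qquad S(\theta)=\sum_{L<\infty}d(L)\sin L\theta .$$

The curve is *gentle* if $S\ge0$ on $[0,\pi]$. It is *strictly gentle* if $S(\theta)\ge c\sin\theta$ on $[0,\pi]$ for some $c>0$.

One may think of $d(L)$ as the fraction of a gift that is remembered for exactly $L$ rounds. Then $m$ is the mean duration of memory.

NOTATION A sum over $L$ includes $L=\infty$ unless stated otherwise, so $\kappa(s)=\sum_{L\ge s}d(L)$. For a sequence $a$ that vanishes at negative times we write $(\kappa*a)(t)=\sum_{s\ge1}\kappa(s)a(t-s)$.

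DEFINITION I.2 Fix a forgetting curve $\kappa$ and an integer $D\ge1$, the *stock period*. A *game* consists of:

a) finitely many agents, and finitely many tokens with positive real weights;

b) a *history* $F(0),\dots,F(H-1)$, with $H\ge0$, of non-negative real matrices indexed by the agents and with zero diagonal;

c) for each token, a first holder and a first round among $H,\dots,H+D-1$.

A token moves in its first round and once every $D$ rounds after that. For $t\ge H$, let $F_{AB}(t)$ be the total weight moving from $A$ to $B$ in round $t$. Put $F(t)=0$ for $t<0$. The *preference* of $A$ for $B$ in round $t$ is

$$M_t(A,B)=(\kappa*F_{BA})(t).$$

DEFINITION I.3 A *play* is an infinite sequence of rounds in which every move obeys the following rule. The holder $A$ is offered a non-empty set of *available* agents, other than herself. She gives the token to an available $B$ for which $M_t(A,B)$ is largest, breaking ties in any way.

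The available set may depend on the token, the round and the past. The only requirement is that, after the token's first move, it contains the *sender*: the agent from whom $A$ got this token. A play is *unsaturated* if all other agents are always available.

Some requirement on availability is needed, since otherwise offering one agent at a time could force any behavior. With ours, a sequence of moves is a play exactly when every move, apart from each token's first, satisfies

$$M_t(\text{holder},\text{receiver})\ \ge\ M_t(\text{holder},\text{sender}).\tag{1}$$

Indeed, (1) is necessary. If it holds, we can offer just the receiver and the sender.

The game of [1] is the unsaturated case with one unit token, $D=1$ and $\kappa\equiv1$. Its initial preference matrix is a history of length one.

DEFINITION I.4 The *income* of $A$ in round $t$ is $I_A(t)=\sum_BF_{BA}(t)$. The *volume* of a pair is $v_{AB}(t)=F_{AB}(t)+F_{BA}(t)$. A play with $D=1$ *stabilizes* if every volume is eventually constant. The pairs with positive final volume are then its *links*. The connected components of the graph formed by the links are its *communities*.

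If $D=1$ and $t>H$, every agent gives away what she received in the round before. Hence

$$I_A(t-1)+I_A(t)=\sum_Bv_{AB}(t).\tag{2}$$

So a play that stabilizes eventually has $I_A(t+2)=I_A(t)$, and each of its tokens eventually stays in one community.

THEOREM I.5 (DICHOTOMY) *Fix $\kappa$ and $D$.*

*a) If $D=1$ and $\kappa$ is gentle, then every play of every game stabilizes. In particular, all incomes eventually have period at most two.*

*b) In every other case there is a game, with unit tokens and at least five agents, that has the following property. For every sequence of agents $(Z_t)_{t\ge H+D}$ with $Z_{t+D}\ne Z_t$ for all $t$, there is a play in which $Z_t$ alone has the highest income in round $t$, for all $t\ge H+D$. In particular, some plays have incomes that are not eventually periodic.*

For one token, constant volumes mean that the token stays on one pair. So part a) contains the Stabilization Theorem of [1].

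**II SURPLUS**

In Sections II and III we fix a play with $D=1$.

NOTATION For matrices we use $\langle X,Y\rangle=\sum_{A,B}X_{AB}Y_{AB}$ and the corresponding norm $|X|$. We split $F$ into its symmetric and antisymmetric parts:

$$V=\tfrac12(F+F^{\mathsf T}),\qquad \Phi=\tfrac12(F-F^{\mathsf T}).$$

The entries of $2V$ are the volumes. We put $U=\kappa*\Phi$, so that $M_t=(\kappa*V)(t)-U(t)$. The matrix $F(t)$ takes finitely many values. The number $b=\max_t|F(t)|$ therefore exists, and it bounds $|V(t)|$ and $|\Phi(t)|$.

If every token were returned in round $t$, we would have $F(t)=F(t-1)^{\mathsf T}$. We measure the gain over this alternative.

DEFINITION II.1 The *surplus* of round $t$ is $\sigma(t)=\langle F(t)-F(t-1)^{\mathsf T},M_t\rangle$.

For $t>H$ we can add up token by token:

$$\sigma(t)=\sum_{\text{tokens}}\text{weight}\cdot\big(M_t(\text{holder},\text{receiver})-M_t(\text{holder},\text{sender})\big)\ \ge\ 0.\tag{3}$$

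Symmetric matrices are orthogonal to antisymmetric ones. So $\sum_{t=0}^T\sigma(t)=\beta(T)-\alpha(T)$, where

$$\beta(T)=\sum_{t=0}^T\langle V(t)-V(t-1),(\kappa*V)(t)\rangle,\qquad \alpha(T)=\sum_{t=0}^T\langle\Phi(t)+\Phi(t-1),U(t)\rangle .$$

We treat the two sums in turn.

LEMMA II.2 *For every forgetting curve, $2\beta(T)=P(T)-R(T)$, where*

$$P(T)=\sum_{t=0}^{T-1}\kappa(t+1)\big(|V(T)|^2-|V(t)|^2\big),\qquad R(T)=\sum_Ld(L)\sum_{t=0}^{T-1}\big|V(\min(t+L,T))-V(t)\big|^2 .$$

PROOF We have $(\kappa*V)(t)=\sum_Ld(L)\sum_{t-L\le s<t}V(s)$. Fix $L$ and sum over $t$ first. The coefficient of $d(L)$ in $\beta(T)$ becomes

$$\sum_{s=0}^{T-1}\langle V(\min(s+L,T))-V(s),\,V(s)\rangle .$$

Apply $2\langle X-Y,Y\rangle=|X|^2-|Y|^2-|X-Y|^2$ to each term. The terms $|X-Y|^2$ make up $R(T)$. The others telescope to

$$\sum_{0\le s<\min(L,T)}\big(|V(T)|^2-|V(s)|^2\big).$$

Since $\sum_{L>s}d(L)=\kappa(s+1)$, these make up $P(T)$. □

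LEMMA II.3 *Suppose $S(\theta)\ge c\sin\theta$ on $[0,\pi]$, where $c\ge0$. Every finitely supported sequence of real matrices $a(t)$, vanishing for $t<0$, satisfies*

$$Q(a):=\sum_t\langle a(t)+a(t-1),(\kappa*a)(t)\rangle\ \ge\ \frac c2\sum_t|a(t)+a(t-1)|^2 .$$

PROOF Put $E(\theta)=|\sum_ta(t)e^{it\theta}|^2$ and

$$\rho(s)=\sum_t\langle a(t),a(t-s)\rangle=\frac1\pi\int_0^\pi E(\theta)\cos s\theta\,d\theta .$$

Then $Q(a)=\sum_Ld(L)Q_L$, where $Q_L=\sum_{s=1}^L(\rho(s)+\rho(s-1))$. The numbers $Q_L$ are bounded, because $\rho$ has finite support. Also

$$Q_1=\tfrac12\sum_t|a(t)+a(t-1)|^2,\qquad Q_\infty=E(0)\ge0 .$$

For finite $L$, summing the cosines gives

$$Q_L=\frac1\pi\int_0^\pi E(\theta)\cot(\theta/2)\sin L\theta\,d\theta .$$

Consider $h(z)=\operatorname{Im}\big(\sum_{L<\infty}d(L)z^L-cz\big)$. It is harmonic in the upper half of the unit disc and continuous on its closure. It vanishes on $[-1,1]$ and is non-negative on the arc. By the minimum principle it is non-negative on the whole half disc. So for $0<r<1$,

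$$\sum_{L<\infty}d(L)r^LQ_L-crQ_1=\frac1\pi\int_0^\pi E(\theta)\cot(\theta/2)\,h(re^{i\theta})\,d\theta\ \ge\ 0 .$$

The exchange of sum and integral is justified by $|\cot(\theta/2)\sin L\theta|\le2L$. Now let $r\to1$ and add $d(\infty)Q_\infty$. □

LEMMA II.4 *Under the same assumption, for all $T\ge0$,*

$$\alpha(T)\ \ge\ (|U(T)|-b)^2-b^2+\frac c2\sum_{t<T}|\Phi(t)+\Phi(t-1)|^2 .$$

PROOF Take $a(t)=\Phi(t)$ for $t<T$, $a(T)=-U(T)$, and $a(t)=0$ for $t>T$. Then $(\kappa*a)(t)=U(t)$ for $t\le T$. Moreover,

$$(\kappa*a)(T+1)=-U(T)+\sum_{s\ge1}\kappa(s+1)\Phi(T-s)=-X,\qquad X=\sum_{L<\infty}d(L)\Phi(T-L).$$

Note that $|X|\le b$. The sums $Q(a)$ and $\alpha(T)$ differ only in the terms $t=T$ and $t=T+1$. Comparing these terms gives

$$\alpha(T)=Q(a)+|U(T)|^2+\langle\Phi(T)-X,U(T)\rangle\ \ge\ Q(a)+|U(T)|^2-2b|U(T)| .$$

Now apply Lemma II.3. □

COROLLARY II.5 *Under the same assumption, for all $T\ge0$,*

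$$2\sum_{t=0}^T\sigma(t)+R(T)+2(|U(T)|-b)^2+c\sum_{t<T}|\Phi(t)+\Phi(t-1)|^2\ \le\ P(T)+2b^2 .\tag{4}$$

**III STABILITY**

LEMMA III.1 *A gentle curve has $d(1)>0$, unless $\kappa\equiv1$.*

PROOF We have $\int_0^\pi S(\theta)\sin\theta\,d\theta=\frac\pi2d(1)$. If $d(1)=0$, the continuous non-negative function $S$ vanishes. Then so do all its Fourier coefficients, and $\kappa$ is constant. □

When $m=\infty$ there is no obvious bound on the right-hand side of (4). We obtain one by choosing the rounds $T$ well.

THEOREM III.2 (STABILIZATION) *If $D=1$ and $\kappa$ is gentle, then every play has the following properties:*

*(i) it stabilizes;*

*(ii) $U(t)$ is bounded and $\sum_t\sigma(t)$ converges;*

*(iii) if $\kappa$ is strictly gentle, then $F(t)=F(t-1)^{\mathsf T}$ for all large $t$.*

PROOF The matrix $V(t)$ takes finitely many values. Among those taken infinitely often, choose a value $V^*$ of smallest norm. Call $T$ *good* if $V(T)=V^*$.

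All but finitely many $t$ satisfy $|V(t)|\ge|V^*|$. So $P(T)$ is bounded above over the good $T$. By (3), the first term of (4) is bounded below, and the other terms on its left are non-negative. Hence every term on the left of (4) is bounded over the good $T$, of which there are infinitely many.

If $d(1)>0$, the term $L=1$ of $R(T)$ gives $\sum_t|V(t+1)-V(t)|^2<\infty$. Otherwise $d(\infty)=1$ by Lemma III.1, and $R(T)$ gives $\sum_{t\ge0}|V^*-V(t)|^2<\infty$. In both cases the summands take finitely many values, so they eventually vanish. This proves (i).

It follows that all large $T$ are good, which gives (ii). If $c>0$, we also get $\sum_t|\Phi(t)+\Phi(t-1)|^2<\infty$. Hence $\Phi(t)=-\Phi(t-1)$ for large $t$. Together with (i), this is (iii). □

This proves Theorem I.5a. Under perfect memory the individual transfers need not become periodic, as the next example shows.

EXAMPLE Take $\kappa\equiv1$, no history, and three agents with one unit token each. All preferences are equal. So the agents may all pass clockwise, or all pass counterclockwise. In the next round they return the tokens, and all preferences are equal again. The direction can be chosen afresh every two rounds, while every volume stays equal to 1.

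[END EXAMPLE]

A natural way of breaking ties removes this freedom, and restores the conclusion of [1] for each token separately.

COROLLARY III.3 *Let $D=1$. Let $\kappa$ be strictly gentle, or let $\kappa\equiv1$ with integer weights and an integer history. Suppose a token is returned whenever its sender is among the most preferred available agents. Then every token eventually alternates between two agents.*

PROOF We have $\sigma(t)=0$ for large $t$. In the first case this follows from (iii). In the second it follows from (ii), since $\sigma(t)$ is an integer. Then every term in (3) is zero. So each sender is among the most preferred available agents, and each token is returned. □

The proof of Theorem III.2 uses the rule of the game only through $\sigma(t)\ge0$ for $t>H$. It therefore covers other rules as well. One example is the rule by which an agent holding $j\le N-1$ unit tokens gives one each to her $j$ most preferred agents. Returning all her tokens is one of the options she maximizes over.

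**IV OSCILLATIONS**

We turn to Theorem I.5b. We will build a large oscillation in the direction of traffic that satisfies the rule with room to spare. That room lets us add an arbitrary signal.

NOTATION For $0<\theta<\pi$ and $z=e^{i\theta}$, put

$$p=\frac{1-\sum_{L<\infty}d(L)z^{-L}}{1-z},\qquad q=1+z^{-D}.$$

Both depend continuously on $\theta$. At frequency $\theta$, the factor $p$ will describe the preferences, and $q$ the departure from returning every gift.

LEMMA IV.1 *If $D\ge2$, or if $\kappa$ is not gentle, then $\operatorname{Re}(p\bar q)>0$ for some $\theta\in(0,\pi)$.*

PROOF If $D=1$, the identity $(1+z)/(1-z)=i\cot(\theta/2)$ gives $\operatorname{Re}(p\bar q)=-\cot(\theta/2)S(\theta)$. This settles that case.

If $D\ge2$, then

$$|1-z|^2p\bar q=(1-z^{-1}+z^D-z^{D-1})\Big(1-\sum_{L<\infty}d(L)z^{-L}\Big).$$

The real part of the right-hand side is continuous and even in $\theta$. Its mean over the circle is the constant coefficient $1-d(D)+d(D-1)$, which is positive unless $d(D)=1$.

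If $d(D)=1$, then $\operatorname{Re}(p\bar q)=-\cot(\theta/2)\sin D\theta$. This is positive at $\theta=3\pi/(2D)$. □

PROOF OF THEOREM I.5b By Lemma IV.1 and continuity, we can choose a power of two $n\ge4$ and an odd multiple $\theta\in(0,\pi)$ of $2\pi/n$ such that $p,q\ne0$ and

$$|\arg(q/p)|+\pi/n<\pi/2.\tag{5}$$

Then $z$ generates the group $\Omega$ of $n$-th roots of unity.

The agents are the residues modulo $n+1$. Since $n+1$ is odd, there is a bijection $x\mapsto\omega_x$ from the non-zero residues to $\Omega$ with $\omega_{-x}=-\omega_x$. Put $\omega_{AB}=\omega_{B-A}$.

Let $\Lambda$ be a large integer, to be chosen below. Put

$$g(\xi)=\lfloor\Lambda(2+\operatorname{Re}\xi)\rfloor,\qquad \Gamma=\sum_{\xi\in\Omega}g(\xi).$$

Let $(Z_t)_{t\ge-2D}$ be any sequence of agents with $Z_{t+D}\ne Z_t$ for all $t$. Let $J(t)$ be the matrix with a single 1, at position $(Z_{t-D},Z_t)$. For $t\ge0$ and $A\ne B$ we prescribe

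$$F_{AB}(t)=g(z^t\omega_{AB})+J_{AB}(t)-J_{AB}(t-D).$$

We make one correction, in round 0 only. To $F_{BA}(0)$ we add

$$\Big\lfloor\frac{\Lambda}{|1-z|}+\Lambda\operatorname{Re}\frac{\omega_{AB}}{1-z}\Big\rfloor\ \ge\ 0 .$$

All entries are non-negative integers. The constants in $O(\cdot)$ below do not depend on $\Lambda$, on $t$, or on the sequence $(Z_t)$. We write $[\,\cdot\,]$ for an indicator.

CLAIM 1: *For $t\ge1$ we have $I_A(t)=\Gamma+[A=Z_t]-[A=Z_{t-D}]$. This is also the amount that $A$ gives in round $t+D$.*

As $B$ varies, both $\omega_{AB}$ and $\omega_{BA}$ run through $\Omega$. So the terms $g$ contribute $\Gamma$ to every row and every column. The terms $J$ contribute the indicators.

CLAIM 2: *Let $\varepsilon_t=\sum_{t\le L<\infty}d(L)$. There are numbers $\mu(t)$, independent of $A$ and $B$, such that for $t\ge1$,*

$$M_t(A,B)=\mu(t)+\Lambda\operatorname{Re}(pz^t\omega_{AB})+O(1+\Lambda\varepsilon_t).$$

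Write $\omega=\omega_{AB}$ and $G(t)=\sum_{s<t}F_{BA}(s)$. The sequence

$$g(-z^s\omega)-\Gamma/n+\Lambda\operatorname{Re}(z^s\omega)$$

has absolute value at most 1. It has period $n$ in $s$, and mean zero because $z$ generates $\Omega$. So its partial sums are $O(1)$. The partial sums of the terms $J$ telescope and are also $O(1)$. Summing the geometric series and including the correction, we find

$$G(t)=\frac{t\Gamma}n+\frac\Lambda{|1-z|}+\Lambda\operatorname{Re}\frac{z^t\omega}{1-z}+O(1)\qquad(t\ge1).$$

Substitute this in $M_t(A,B)=G(t)-\sum_{L<t}d(L)G(t-L)$. The terms with $L\ge t$ that are missing from $p$ account for $O(\Lambda\varepsilon_t)$. This proves the claim.

CLAIM 3: *There are $\Lambda$ and $H>D$, independent of $(Z_t)$, with the following property. Let $t\ge H$, let $A$ be an agent, and list the other agents as $B_1,\dots,B_n$ in order of non-increasing $M_t(A,\cdot)$. Then*

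$$\sum_{k\le j}F_{AB_k}(t)\ \ge\ \sum_{k\le j}F_{B_kA}(t-D)\qquad(1\le j\le n),\tag{6}$$

*with equality for $j=n$.*

The case $j=n$ is Claim 1, so let $j<n$. Let $\delta$ be the smallest positive difference between two of the numbers $\operatorname{Re}(p\xi)$, $\xi\in\Omega$. Since $\varepsilon_t\to0$, the error in Claim 2 is below $\Lambda\delta/2$ once $\Lambda$ and $H$ are large. The roots $\xi_k=z^t\omega_{AB_k}$ then list $\Omega$ in order of non-increasing $\operatorname{Re}(p\xi_k)$.

Put $\eta=\xi_1+\dots+\xi_j$. The numbers $\operatorname{Re}(p\xi)$ have sum zero and are not all zero. So the $j$ largest have positive sum: $\operatorname{Re}(p\eta)>0$.

Multiplying $\{\xi_1,\dots,\xi_j\}$ by any $\xi\in\Omega$ gives another set of $j$ roots. Hence $\operatorname{Re}(p\eta\xi)\le\operatorname{Re}(p\eta)$ for all $\xi\in\Omega$. This forces $|\arg(p\eta)|\le\pi/n$, and so $\operatorname{Re}(q\eta)>0$ by (5). Only finitely many values of $\eta$ are possible, so $\operatorname{Re}(q\eta)$ is at least a fixed positive constant.

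Since $t-D\ge1$, the definition of $F$ gives

$$F_{AB_k}(t)-F_{B_kA}(t-D)=g(\xi_k)-g(-z^{-D}\xi_k)+O(1)=\Lambda\operatorname{Re}(q\xi_k)+O(1).$$

The left side of (6) thus exceeds the right by $\Lambda\operatorname{Re}(q\eta)+O(1)$. This is positive for large $\Lambda$, which proves the claim.

CLAIM 4: *The matrices $F(t)$ come from a play of a game that depends only on the $Z_t$ with $t<H$.*

Take $F(0),\dots,F(H-1)$ as the history. For $H\le t<H+D$, give agent $A$ exactly $I_A(t-D)$ unit tokens with first round $t$. These data depend only on the $Z_t$ with $t<H$. First moves are not restricted by (1), so by Claim 1 they can realize $F(t)$.

In a round $t\ge H+D$, agent $A$ lines up the tokens she received in round $t-D$. Those from $B_1$ come first, then those from $B_2$, and so on. She gives the first $F_{AB_1}(t)$ tokens to $B_1$, the next $F_{AB_2}(t)$ to $B_2$, and so on. By (6), a token that came from $B_j$ goes to some $B_k$ with $k\le j$. So (1) holds, which proves the claim.

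Now fix the $Z_t$ with $t<H$. This fixes the game. Given the desired $Z_t$ for $t\ge H+D$, choose each $Z_t$ with $H\le t<H+D$ different from $Z_{t-D}$ and $Z_{t+D}$. Claim 4 supplies a play, and by Claim 1 its only top earner in round $t$ is $Z_t$.

There are uncountably many admissible sequences, and only countably many are eventually periodic. This gives the last assertion. □

**V COMMUNITIES**

Without saturation we can say which communities form. The answer depends on whether the mean duration of memory is finite.

DEFINITION V.1 A *fair layout* of a set of tokens is a graph on the agents, together with a partition of the tokens into non-empty bundles, one for each edge. Edges in the same connected component must have bundles of equal total weight.

THEOREM V.1 (EQUIPARTITION) *Let $D=1$ and let $\kappa$ be gentle.*

*a) If $m=\infty$, then in every unsaturated play all links of a community have the same final volume. Consequently, if a community has $e$ links and holds total weight $W$, an agent $A$ in it with $k$ links eventually has $I_A(t-1)+I_A(t)=kW/e$.*

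*b) If $m=\infty$, the graphs of links that occur in unsaturated plays with given agents and tokens, over all histories and first holders, are exactly the graphs of the fair layouts.*

*c) If $m<\infty$, the conclusion of a) fails in a game with three agents and two tokens.*

PROOF a) Write $v_{AB}$ for the final volumes, and put $K(t)=\sum_{s\le t}\kappa(s)$. Theorem III.2 (i) and (ii) give

$$M_t(A,B)=\tfrac12K(t)\,v_{AB}+O(1),$$

and $K(t)\to\infty$. Let $\{A,B\}$ be a link. Then $M_t(B,A)\to\infty$, so $A$ gives to $B$ infinitely often. Whenever she does, $M_t(A,B)\ge M_t(A,C)$ for all $C\ne A$. Dividing by $K(t)$ gives $v_{AB}\ge v_{AC}$.

So all links at one agent have the same volume. By connectedness, the same holds throughout a community. Every token moves in every round, so this volume is $W/e$. The formula for the incomes follows from (2).

b) By a), grouping the tokens by the link they cross in one late round gives a fair layout.

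Conversely, take a fair layout and no history. Place each bundle at either end of its edge, and let it move back and forth. In round 0 all preferences are zero, so every move is allowed. For $t\ge1$, let $K_1(t)$ and $K_2(t)$ be the sums of $\kappa(s)$ over the odd and the even $s\le t$, respectively. Since $\kappa$ is non-increasing,

$$K_1(t)-K_2(t)\ge d(1)\ge0.\tag{7}$$

Let $w$ be the weight of the bundles in the component of $A$. Her preference is $wK_1(t)$ for the neighbors who have just given to her. It is $wK_2(t)$ for her other neighbors, and zero for everybody else. By (7), she may return every bundle.

c) Here $d(1)>0$, by Lemma III.1. Put $w=1+d(1)/m$ and take no history. A token of weight 1 starts at $C$ and alternates between $C$ and $A$. A token of weight $w$ starts at $B$ and alternates between $B$ and $C$.

Agents $A$ and $B$ receive only from $C$, so their moves are allowed. For $t\ge1$, the moves of $C$ are allowed if $wK_1(t)\ge K_2(t)$ and $K_1(t)\ge wK_2(t)$. Both follow from (7) and $K_2(t)\le m$. The two links have volumes 1 and $w>1$. □

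We can now decide when the communities are just the stability pairs of [1].

COROLLARY V.2 *Let $D=1$, and let $\kappa$ be gentle with $m=\infty$. Fix the tokens and at least five agents. The following are equivalent:*

*(i) for all histories and first holders, every community of every unsaturated play is a single pair;*

*(ii) no two disjoint non-empty sets of tokens have the same total weight.*

PROOF Two links of one community carry disjoint non-empty sets of equal weight in a late round. Conversely, put two such sets on two adjacent edges, and any remaining tokens on a separate edge. This is a fair layout, so it occurs by Theorem V.1b. □

**VI FORGETTING CURVES**

The criterion is easy to evaluate for common kinds of memory.

- *Perfect memory.* For $\kappa\equiv1$ we have $S=0$ and $m=\infty$. So the memory of [1] is gentle, with equality at every frequency.

- *Mixtures of exponentials.* Let $\kappa(s)=\int\lambda^{s-1}d\nu(\lambda)$, for a probability measure $\nu$ on $[0,1]$ that is not concentrated at 1. This curve is strictly gentle, because

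$$S(\theta)=\int_{[0,1)}\frac{(1-\lambda)\sin\theta}{1-2\lambda\cos\theta+\lambda^2}\,d\nu(\lambda)\ \ge\ \frac{d(1)}4\sin\theta .$$

- *Power laws.* For $a>0$, the curve $\kappa(s)=s^{-a}$ is such a mixture, with density proportional to $(-\ln\lambda)^{a-1}$. With $D=1$ it always gives stabilization. Equipartition holds in all unsaturated plays exactly when $a\le1$.

- *Two rounds of memory.* For $\kappa=(1,x,0,0,\dots)$ we have $S(\theta)=(1-x+2x\cos\theta)\sin\theta$. This curve is gentle exactly when $x\le1/3$.

- *A fixed expiry period.* If a gift counts fully for $L$ rounds and then not at all, then $S(\theta)=\sin L\theta$. This curve is gentle only for $L=1$.

In the last case, stabilization can fail even without saturation.

EXAMPLE Take $D=1$ and expiry period $L\ge2$. There are two unit tokens, a central agent $C$, and agents $A_j$ indexed modulo $L+1$. In round $t$, let $C$ give to $A_t$ while $A_{t-1}$ gives to $C$. Use the first $L+1$ rounds of this pattern as the history.

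In each later round $t$, agent $C$ has preference 1 for every $A_j$ except $A_{t-1}$, for whom she has preference 0. So she may choose $A_t$. The other agents receive only from $C$, so they may return their tokens. This is an unsaturated play whose incomes have least period $L+1\ge3$.

[END EXAMPLE]

**VII AFTERMATH**

The game, the notion of a community and the list of extensions are due to Weijland [1], who had earlier studied equilibria of gift economies in a different model [2]. The one-token theorem of [1] is the closest earlier result. I know of no published stabilization theorem for the extensions treated here.

Period two is the classical outcome for symmetric networks with simultaneous updates, by the theorems of Goles and Olivos [3] and of Poljak and Sůra [4]. Their energy method compares an agent's choice with the one she made two rounds earlier. Our surplus adapts that idea to conserved tokens. Their networks have finitely many states and a bounded energy. Here the energy need not be bounded, and the choice of $V^*$ in Theorem III.2 takes the place of that bound.

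Testing a memory kernel by a frequency condition is a standard method in control theory and for Volterra equations; see MacCamy and Wong [5]. Lemma II.3 is of this kind. Power series with real coefficients that map the upper half disc into the upper half plane are the *typically real* functions of Rogosinski [6]. So a non-constant curve is gentle exactly when $\sum_{L<\infty}d(L)z^L$ is typically real.

Chalopin et al. [7] analyze parallel rotor-routers, which spread tokens evenly over the edges. They use quadratic potentials of flows summed over windows of time, and they find periods that can be superpolynomial. Reciprocity in proportion to what was received, with divisible goods, is studied by Wu and Zhang [8], by Brânzei, Devanur and Rabani [9], and by Brânzei [10]. Those results concern different update rules and are not used here.

Three questions remain open.

*Games without saturation*

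The construction in Section IV chooses the available sets freely. For unsaturated plays with $D=1$, gentleness is sufficient and fixed expiry periods $L\ge2$ fail. I do not know whether gentleness is necessary there.

*Agents who forget differently*

Section II uses a common forgetting curve to separate $V$ from $\Phi$. Which different curves can be mixed in one society without losing stabilization?

*Production and consumption*

Finitely many arrivals and disappearances of tokens do not affect Theorem III.2, since they can be absorbed in the history. An economy that produces and consumes tokens forever is not covered.
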